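# Oscillation and penalty growth in the smoothing ℓ₁-exact penalty method on inconsistent affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the infeasible cluster points of the smoothing ℓ₁-exact penalty method of Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente, which updates one penalty parameter per constraint. Such points are known to be asymptotically stationary for some weighted infeasibility measure. We show that this cannot be improved to convergence or to approximately least infeasibility, even for affine constraints. If the smoothing error decreases faster than the progress demanded by the penalty test, then, for almost every initial penalty vector, the iterates do not converge on an inconsistent affine system. For inconsistent linear equations with generic right-hand side and initial penalties, in which every row depends on the others, we bound the growth of each penalty parameter in terms of the principal partition of the rows. This requires sufficiently fast smoothing and bounded objective gradients, and the bounds are exact when the test is sufficiently strict. In this setting, a system can be arbitrarily close to consistent while every cluster point violates an equation by almost one. Finally, with the published update parameters and suitable initial data, $2n+3$ affine constraints can produce $2^{n+1}$ cluster points.

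**Key words:** Penalty methods, smoothing, infeasible problems, principal partition, counterexamples.

**AMS subject classifications:** 90C30, 65K05, 05B35.

## 1 Introduction

We consider the problem

$$\underset{p\in\mathcal M}{\text{Minimize}}\ f(p)\ \text{ subject to }\ h_i(p)=0\ \ (i\in E_=)\ \text{ and }\ h_i(p)\le 0\ \ (i\in E_\le), \tag{1}$$

where $\mathcal M$ is a complete $n$-dimensional Riemannian manifold, the functions are continuously differentiable, and $E_=$ and $E_\le$ partition $E:=\{1,\dots,s\}$. Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente [3], extending Liu and Boumal [10], solve (1) by minimizing a sequence of smoothed ℓ₁-exact penalty functions. Each constraint has its own penalty parameter, which is multiplied by $\nu>1$ unless the violation of that constraint has been reduced by a factor $\beta\in(0,1)$. Our aim is to find out what this rule does when the constraints cannot be satisfied.

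Methods with a single penalty parameter typically turn into methods for minimizing infeasibility; see [4, 7] for augmented Lagrangians and [6] for the ℓ₁ penalty. Constraint-wise updates are classical [2], and their infeasible cluster points were characterized for an augmented Lagrangian method in [1]. For the present method, [3, Theorem 14] assumes that the iterates converge to an infeasible point, and [3, Theorem 18] treats an infeasible cluster point. Both establish asymptotic stationarity for an infeasibility measure with unspecified weights. They leave open whether the iterates converge, what the weights are, and how large the limiting violation can be.

We address these questions in three steps.

First, suppose that the smoothing parameters satisfy $\beta^k\tau_k\to\infty$, as they do in all the experiments of [3]. On an inconsistent affine system, the iterates then fail to converge for almost every initial penalty vector (Corollary 4). Thus the hypothesis of [3, Theorem 14] is almost never met on such problems. The threshold $1/\beta$ for the growth ratio of $\tau_k$ is sharp.

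Second, consider inconsistent linear equations with generic right-hand side and initial penalties, in which every row depends on the others. Assume sufficiently fast smoothing and bounded objective gradients. Theorem 8 bounds the growth exponent of every penalty parameter from both sides. For small $\beta$ it gives $\rho_i^k=\Theta(\nu^{r_ik})$, where the rational vector $r$ depends only on which sets of rows are linearly dependent, and the iterates approach a periodic orbit. The weights therefore reflect how overdetermined a subsystem is, and not how badly it is violated. For every $\beta$, this yields a nearly consistent system on which all cluster points are far from feasible (Theorem 9).

Third, with the values $\beta=1/2$ and $\nu=10$ of [3], any $\tau_k\to\infty$, and suitable initial data, $s$ affine constraints can produce $2^{(s-1)/2}$ cluster points with different sets of violated constraints (Theorem 10, for odd $s\ge5$). No problem has more than $2^s$ such sets.

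Several ideas used here have earlier sources. Raising the weights of violated constraints in order to leave local minimizers is the breakout heuristic of Morris [11]. The vector $r$ is Fujishige's lexicographically optimal base [8]. The recursion to which we reduce the algorithm for small $\beta$ is a perturbed form of Thorup's greedy packing [12], whose convergence to that base is studied in [9]. For unperturbed greedy steps, a bounded error term also follows from the perceptron cycling theorem [5]. A grouping of rows by rank ratios also appears in a recent study of scale-invariant solutions of overdetermined systems [13]. To our knowledge, the reduction of the penalty method to greedy packing, and the three results above, are new. All proofs are included.

Section 2 states the algorithm and the combinatorial facts that we need. Section 3 concerns convergence, and Section 4 concerns the growth of the penalty parameters. Section 5 contains the two constructions, and Section 6 concludes.

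## 2 Basic concepts and terminology

We write $t_+:=\max\{t,0\}$, componentwise for vectors. For $S\subseteq E$, the indicator vector is $\mathbf 1_S$, and $x(S):=\sum_{i\in S}x_i$ for $x\in\mathbb R^s$. The *violation* of constraint $i$ is $v_i(p):=|h_i(p)|$ if $i\in E_=$, and $v_i(p):=h_i(p)_+$ if $i\in E_\le$. The constraints are *affine* if $\mathcal M=\mathbb R^n$ and $h_i(p)=a_i^Tp-b_i$ with $a_i\neq0$ for all $i$.

### 2.1 The smoothing ℓ₁-exact penalty algorithm

Throughout the paper, $\chi:\mathbb R\to[-1,1]$ is continuous, odd and nondecreasing, with $\chi(t)\to1$ as $t\to\infty$. We also assume that, for some $q>0$, the ratio $\chi(t)/t^q$ has a positive finite limit as $t\downarrow0$. The absolute value is smoothed by a function $\phi_\tau$ with $\phi_\tau'(t)=\chi(\tau t)$.

All six functions in [3, Example 1] have this form. For the first and fifth, our $\tau$ is the square root of the parameter used there. The smoothed penalty function is

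$$f(p)+\sum_{i\in E_=}\rho_i\phi_\tau(h_i(p))+\sum_{i\in E_\le}\rho_i\big(h_i(p)+\phi_\tau(h_i(p))\big).$$

The following is [3, Algorithm 1], with common parameters for equalities and inequalities, as in its implementation.

**Algorithm 1.**

**Step 0.** Choose $\beta\in(0,1)$, $\nu>1$, $\rho^1\in\mathbb R^s_{++}$, $p^0\in\mathcal M$, smoothing parameters $\tau_k>0$ and bounded tolerances $\epsilon_k\ge0$. Set $k\leftarrow1$.

**Step 1.** Find $p^k$ such that

$$\Big\|\operatorname{grad}f(p^k)+\sum_{i\in E}\rho_i^ky_i^k\operatorname{grad}h_i(p^k)\Big\|\le\epsilon_k, \tag{2}$$

where $y_i^k:=\chi(\tau_kh_i(p^k))$ for $i\in E_=$ and $y_i^k:=1+\chi(\tau_kh_i(p^k))$ for $i\in E_\le$.

**Step 2.** Constraint $i$ *passes* if $v_i(p^k)\le\beta v_i(p^{k-1})$, and then $\rho_i^{k+1}=\rho_i^k$. Otherwise it *fails*, and $\rho_i^{k+1}=\nu\rho_i^k$.

**Step 3.** Set $k\leftarrow k+1$ and return to Step 1.

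In [3] the tolerances tend to zero, which we allow but do not need. We consider infinite runs. For $f=0$, the subproblems in Sections 4 and 5 are coercive, so such runs exist even with $\epsilon_k=0$.

**Remark 1.** The *single-penalty variant* in [3, Section 5] keeps all $\rho_i$ equal and applies the test to $\max_iv_i$. On inconsistent affine constraints, this maximum is bounded away from zero, so the penalty tends to infinity. Suppose also that $\tau_k\to\infty$. Dividing (2) by the penalty and taking limits shows that zero is a subgradient of $\sum_{i\in E_=}v_i+2\sum_{i\in E_\le}v_i$ at each cluster point. Hence every cluster point of that variant minimizes this infeasibility measure.

### 2.2 Bases and the principal partition

Let $a_1,\dots,a_s$ span $\mathbb R^n$. A set $S\subseteq E$ is called independent, dependent or a basis according to the family $(a_i)_{i\in S}$. A *circuit* is a minimal dependent set. The *nullity* $\operatorname{nul}(S):=|S|-\operatorname{rank}(a_i)_{i\in S}$ is supermodular.

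For a basis $B$ and $i\in B$, define $d_{B,i}\in\mathbb R^n$ by $a_i^Td_{B,i}=1$ and $a_j^Td_{B,i}=0$ for $j\in B\setminus\{i\}$. Then

$$a_j=\sum_{i\in B}(a_j^Td_{B,i})\,a_i,\qquad j\in E. \tag{3}$$

Put $J(B,i):=\{j\notin B: a_j^Td_{B,i}\ne0\}$. These are the indices that can replace $i$ in $B$. We call $B$ *greedy* for $z\in\mathbb R^s$ if $z_j\le z_i$ for all $i\in B$ and $j\in J(B,i)$.

**Definition 1.** Let $P$ be the convex hull of the vectors $\mathbf 1_{E\setminus B}$, where $B$ ranges over the bases. The *rate vector* $r$ is the point of $P$ of least Euclidean norm. The sets of indices on which $r$ takes its distinct values form the *principal partition*.

Every $x\in P$ satisfies $x(S)\ge\operatorname{nul}(S)$. We call $S$ *tight* for $x$ when equality holds. The next lemma consists of standard polymatroid arguments.

**Lemma 1.** *Let $B$ be greedy for $z$, and put $N:=E\setminus B$.*

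*(i) For every $t\in\mathbb R$, the set $\{i:z_i>t\}$ is tight for $\mathbf 1_N$, and $\{i:r_i>t\}$ is tight for $r$.*

*(ii) For every $k>0$,*

$$\langle (z-kr)_+,\mathbf 1_N-r\rangle\le0\qquad\text{and}\qquad\langle (kr-z)_+,r-\mathbf 1_N\rangle\le0.$$

*Proof.* Let $S=\{i:z_i>t\}$. By (3), the vectors indexed by $B\cap S$ span those indexed by $S$. Hence $|N\cap S|=\operatorname{nul}(S)$.

The point $r$ minimizes $\langle r,\cdot\rangle$ over $P$. It is therefore a convex combination of vectors $\mathbf 1_{E\setminus B'}$ that also minimize this function. Each such $B'$ is greedy for $r$, since otherwise an exchange would lower the value. Averaging over these bases completes (i).

For (ii), let $S$ be tight for $x\in P$ and let $S'$ be tight for $x'\in P$. Then

$$x(S\setminus S')\le\operatorname{nul}(S)-\operatorname{nul}(S\cap S')\le\operatorname{nul}(S\cup S')-\operatorname{nul}(S')\le x'(S\setminus S').$$

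Take $x=\mathbf 1_N$, $x'=r$, $S=\{i:z_i>t\}$ and $S'=\{i:kr_i>t\}$. Integration over $t\in\mathbb R$ gives the first inequality. Exchanging $(x,S)$ and $(x',S')$ gives the second. □

By item (i), $r$ is rational and

$$\max_ir_i=\max_{S\ne\emptyset}\frac{\operatorname{nul}(S)}{|S|}.$$

Thus $r$ is largest on the most overdetermined subsystem. If every $n$ of the vectors are independent, symmetry gives $r_i=1-n/s$ for all $i$.

## 3 Infeasible limit points

A constraint that passes infinitely often becomes negligible compared with one that eventually always fails. Under fast smoothing, a constraint of the second kind acts with its full weight. These two facts give a sharper form of the stationarity condition in [3, Theorem 14].

**Theorem 2.** *Assume that $\beta^k\tau_k\to\infty$. Let $V$ be the set of constraints that pass only finitely often, and let $m_i$ be the number of passes of $i\in V$. Then every cluster point $\bar p$ satisfies*

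$$\sum_{i\in V}\xi_i\,\nu^{-m_i}\rho_i^1\operatorname{grad}h_i(\bar p)=0 \tag{4}$$

*for some $\xi$ with $\xi_i\in\{-1,1\}$ for equalities and $\xi_i=2$ for inequalities. If $p^k\to\bar p$, then $V$ contains every constraint violated at $\bar p$.*

*Proof.* The ratio $\rho_i^k/\nu^{k-1}$ tends to $\nu^{-m_i}\rho_i^1$ for $i\in V$, and to zero otherwise.

Let $i\in V$ fail at all iterations $k\ge k_0$. Then $v_i(p^{k_0})>0$ and $v_i(p^k)\ge\beta^{k-k_0}v_i(p^{k_0})$, so $\tau_kv_i(p^k)\to\infty$. Consequently, $|y_i^k|\to1$ for an equality and $y_i^k\to2$ for an inequality.

Divide (2) by $\nu^{k-1}$ and take a subsequence along which $p^k\to\bar p$ and $y^k$ converges. This gives (4). Finally, if $p^k\to\bar p$ and $v_i(\bar p)>0$, then $v_i(p^k)/v_i(p^{k-1})\to1>\beta$, so $i\in V$. □

For a given $\rho^1$, the coefficients in (4) belong to a countable set. We draw two consequences. Call $\bar p$ a *vertex* if $n$ of the functions $h_i$ vanish at $\bar p$ and have independent gradients there.

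**Corollary 3.** *Assume that $\beta^k\tau_k\to\infty$. For almost every $\rho^1$, no run converges to an infeasible vertex at which some violated constraint has nonzero gradient.*

*Proof.* The vertices defined by a given set of $n$ constraints are isolated from one another, so there are countably many vertices. Fix a vertex as in the statement and data $V,\xi,(m_i)$, with $V$ containing its violated constraints. Then (4) confines $\rho^1$ to a proper linear subspace. There are countably many such subspaces. □

**Corollary 4.** *Assume that the constraints are affine and inconsistent, and that $\beta^k\tau_k\to\infty$. For every $\rho^1$ outside a null set that depends only on $a_1,\dots,a_s$ and $\nu$, no run converges. Moreover, every bounded run satisfies*

$$\liminf_{k\to\infty}v_i(p^k)\le\beta\limsup_{k\to\infty}v_i(p^k),\qquad i\in E.$$

*Proof.* The gradients are the nonzero constant vectors $a_i$. Hence, for $\rho^1$ outside countably many proper subspaces, (4) is impossible with $V\ne\emptyset$. Every run with a cluster point then has $V=\emptyset$, so every constraint passes infinitely often. This proves the inequality. A convergent run would have an infeasible limit, and hence $V\ne\emptyset$. □

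The experiments in [3] use $\beta=1/2$ and, in our parametrization, $\tau_{k+1}/\tau_k\in\{\sqrt{10},10\}$. Both ratios are covered. The next example shows that no ratio between $1$ and $1/\beta$ suffices.

**Example 1.** Take $f=0$, the equations $p=0$ and $p=1$ on $\mathbb R$, and $\chi(t)=\max\{-1,\min\{t,1\}\}$. Let $p^0=0$, $a:=\rho_2^1/\rho_1^1<1$ and $\tau_k=\tau_1\gamma^{k-1}$, where $1<\gamma<1/\beta$ and $\tau_1\ge2/(1-\beta)$.

As long as the penalty ratio equals $a$, the subproblem is solved by $p^k=a/\tau_k$. Both equations then fail, because $p^k>\beta p^{k-1}$ and $1-p^k>\beta$. The ratio is therefore preserved, and $p^k\to0$ for an open set of initial penalties.

Such slow smoothing has a cost on feasible problems. If the penalty of an equality stays bounded, then $|h_i(p^k)|=O(\beta^k)$. When $\beta^k\tau_k\to0$, this forces the multiplier estimate $\rho_i^ky_i^k$ to tend to zero. Hence, for $\gamma<1/\beta$, the boundedness assumption (A2) of [3] fails whenever an equality multiplier estimate has a nonzero limit.

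## 4 Growth of the penalty parameters

In this section all constraints are affine equations $h_i(p)=a_i^Tp-b_i=0$. We assume the following.

**(B1)** The vectors $a_i$ span $\mathbb R^n$, and each is a linear combination of the others.

**(B2)** The equations indexed by a dependent set have no common solution.

**(B3)** For every $d=d_{B,i}$, $m\in\mathbb Z^s$ and $\xi\in\{-1,0,1\}^s$, the sum $\sum_j\xi_j\nu^{m_j}\rho_j^1a_j^Td$ vanishes only if all its terms vanish.

**(B4)** The sequence $\nabla f(p^k)$ is bounded, and $\tau_k\to\infty$.

Condition (B2) holds for almost every $b$, and (B3) holds for almost every $\rho^1$. The first part of (B4) holds if $f$ is Lipschitz continuous or the run is bounded. No convexity of $f$ is required.

For a basis $B$, let $p_B$ be the *basic solution* defined by $h_i(p_B)=0$ for $i\in B$. By (B2), there is $\delta>0$ such that

$$\max_{i\in S}|h_i(p)|\ge\delta\qquad\text{for all }p\text{ and all dependent }S. \tag{5}$$

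In particular, $|h_j(p_B)|\ge\delta$ for $j\notin B$. By (B1), every set $J(B,i)$ is nonempty.

### 4.1 Properties of the iterates

We first make (B3) uniform. This is needed because the ratios between penalties may be unbounded.

**Lemma 5.** *Under (B3), there is $c\in(0,1]$ such that*

$$\Big|\sum_j\xi_j\rho_ja_j^Td\Big|\ge c\sum_j|\xi_j|\,\rho_j|a_j^Td|$$

*for all $d=d_{B,i}$, all $\xi\in\{-1,0,1\}^s$, and all $\rho$ of the form $\rho_j=\nu^{m_j}\rho_j^1$ with $m\in\mathbb Z^s$.*

*Proof.* Otherwise, there are fixed $d$ and $\xi$ and a sequence of vectors $m$ along which the ratio of the two sums tends to zero. Only the indices with $\xi_ja_j^Td\ne0$ matter. By homogeneity, we may assume that the largest of their exponents is zero. Along a subsequence, each of these exponents is constant or tends to $-\infty$, and at least one is constant. The limit is a vanishing sum that contradicts (B3). □

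Fix such a $c$, and choose $T>0$ such that $|\chi(t)|\le1-c/2$ implies $|t|\le T$. Define

$$B_k:=\{i:|y_i^k|\le1-c/2\},\qquad N_k:=E\setminus B_k.$$

**Lemma 6.** *Assume (B1)–(B4). Then $\rho_i^k\to\infty$ for every $i$, and the following hold for large $k$:*

*(i) $B_k$ is a basis, and $\|p^k-p_{B_k}\|=O(1/\tau_k)$;*

*(ii) for $i\in B_k$ and $\Sigma_i^k:=\sum_{j\in N_k}\rho_j^k|a_j^Td_{B_k,i}|$, we have $(c/2)\Sigma_i^k\le\rho_i^k|y_i^k|\le2\Sigma_i^k$;*

*(iii) $p_{B_k}$ is the unique minimizer of $\sum_j\rho_j^k|h_j|$.*

*Proof.* Let $U:=\{i:\rho_i^k\to\infty\}$. By (2) and (B4), the vectors $g^k:=\sum_{j\in U}\rho_j^ky_j^ka_j$ are bounded.

An equation outside $U$ eventually always passes, so its residual tends to zero. An equation in $B_k$ has residual at most $T/\tau_k$. By (5), the set $(B_k\cap U)\cup(E\setminus U)$ is independent for large $k$. Extend it to a basis $B$.

Suppose that some $i\in B$ lies outside $B_k\cap U$, and put $d=d_{B,i}$. Then $a_j^Td=0$ for $j\in B_k\cap U$. For $j\in U\setminus B_k$, the number $y_j^k$ is within $c/2$ of its sign. Lemma 5 therefore gives

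$$|\langle g^k,d\rangle|\ge\frac c2\sum_{j\in U\setminus B_k}\rho_j^k|a_j^Td|.$$

This sum includes the nonempty set $J(B,i)$. Since there are finitely many possible $d$, the inequality contradicts the boundedness of $g^k$ when $k$ is large. Hence $B=B_k\cap U$, which implies $U=E$ and $B=B_k$. Item (i) now follows from $p^k-p_{B_k}=\sum_{i\in B_k}h_i(p^k)d_{B_k,i}$.

For $j\in N_k$, let $\xi_j^k$ be the sign of $h_j(p_{B_k})$. By (i) and (5), $\max_{j\in N_k}|y_j^k-\xi_j^k|\to0$. For $i\in B_k$, put

$$\Gamma_i^k:=\sum_{j\in N_k}\xi_j^k\rho_j^ka_j^Td_{B_k,i}.$$

Lemma 5 gives $c\Sigma_i^k\le|\Gamma_i^k|\le\Sigma_i^k$, and $\min_{i\in B_k}\Sigma_i^k\to\infty$. Taking the inner product of $g^k$ with $d_{B_k,i}$ yields

$$\rho_i^ky_i^k=-\Gamma_i^k+o(\Sigma_i^k)=-(1+o(1))\Gamma_i^k.$$

This proves (ii). Since $|y_i^k|\le1-c/2$, it also gives $|\Gamma_i^k|<\rho_i^k$ for large $k$. By convexity, moving from $p_{B_k}$ by $\sum_{i\in B_k}t_id_{B_k,i}$ increases $\sum_j\rho_j^k|h_j|$ by at least $\sum_{i\in B_k}(\rho_i^k|t_i|+\Gamma_i^kt_i)$. This is positive for $t\ne0$, which proves (iii). □

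Write $\rho_i^k=\rho_i^1\nu^{u_i^k}$, so that $u_i^k$ counts the failures of equation $i$ before iteration $k$. By Lemma 6(ii), there is $C\ge0$, depending only on $(a_i)$, $\rho^1$ and $\nu$, such that, for large $k$,

$$u_j^k\le u_i^k+C,\qquad i\in B_k,\quad j\in J(B_k,i). \tag{6}$$

In other words, $B_k$ is greedy for $u^k+C\mathbf 1_{B_k}$.

If an equation belongs to two consecutive bases, its test compares two residuals that both tend to zero. The next lemma settles this comparison.

**Lemma 7.** *Assume (B1)–(B4). There is $\gamma_0>1$, depending only on $(a_i)$, $\rho^1$, $\beta$, $\nu$ and $\chi$, with the following property. If $\tau_k\ge\gamma_0\tau_{k-1}$ for all large $k$, then every $i\in B_k$ passes at iteration $k$, for all large $k$.*

*Proof.* For $i\in B_k\setminus B_{k-1}$, this follows from Lemma 6(i) and (5).

Let $i\in B_k\cap B_{k-1}$, put $J:=J(B_{k-1},i)$, and take $j\in J(B_k,i)$. Expand $a_j$ in the basis $B_k$ by (3), and multiply by $d:=d_{B_{k-1},i}$:

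$$a_j^Td=a_j^Td_{B_k,i}+\sum_{l\in B_k\setminus\{i\}}(a_j^Td_{B_k,l})(a_l^Td).$$

The first term on the right is nonzero. Hence either $j\in J$, or there is $l\in B_k\cap J$ with $j\in J(B_k,l)$. In both cases, (6) gives

$$u_j^k\le\max_{l\in J}u_l^{k-1}+C+1.$$

It follows that $\Sigma_i^k\le C_1\Sigma_i^{k-1}$, where $C_1$ depends only on $(a_i)$, $\rho^1$ and $\nu$. Since $\rho_i^k\ge\rho_i^{k-1}$, Lemma 6(ii) yields $|y_i^k|\le(4C_1/c)|y_i^{k-1}|$.

On $(0,T]$, the ratio $\chi(t)/t^q$ lies between two positive constants. Therefore

$$\tau_k|h_i(p^k)|\le C_2\,\tau_{k-1}|h_i(p^{k-1})|,$$

where $C_2$ depends in addition on $\chi$. Take $\gamma_0=\max\{2,C_2/\beta\}$. □

A sequence such as $\tau_k=k!$ satisfies the growth condition of Lemma 7 for every instance.

### 4.2 Growth rates and periodicity

An equation that remains violated can still pass, if its violation drops sufficiently. To measure this effect, put

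$$R_i:=\{|h_i(p_B)|: B\text{ is a basis},\ i\notin B\}.$$

Let $\ell$ be the largest length of a sequence $t_1,\dots,t_\ell$ that lies in one of the sets $R_i$ and satisfies $t_{j+1}\le\beta t_j$ for all $j<\ell$. Then $\ell\le\max_i|R_i|$. Moreover, $\ell=1$ exactly when $\beta<\min_i(\min R_i/\max R_i)$.

**Theorem 8.** *Assume (B1)–(B4), and let $\tau_k\ge\gamma_0\tau_{k-1}$ for all large $k$, with $\gamma_0$ as in Lemma 7. Let $r$ be the rate vector.*

*(i) For every $i\in E$,*

$$\frac{r_i}{\ell}\,k-O(\sqrt k)\le\log_\nu\rho_i^k\le r_ik+O(\sqrt k).$$

*(ii) If $\ell=1$, then $\log_\nu\rho_i^k=r_ik+O(1)$ for every $i$. Moreover, $(B_k)$ is eventually periodic, and $p_{B_k}$ violates equation $i$ in exactly a fraction $r_i$ of the iterations of a period.*

*Proof.* Throughout the proof, $k$ is sufficiently large.

*Upper bound in (i).* Lemma 7 gives $u^{k+1}-u^k\le\mathbf 1_{N_k}$. Put $\Phi_k:=\|(u^k-kr)_+\|^2$. Since $(a+b)_+^2\le a_+^2+2a_+b+b^2$, we have

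$$\Phi_{k+1}\le\Phi_k+2\langle(u^k-kr)_+,\mathbf 1_{N_k}-r\rangle+s.$$

By Lemma 1(ii) with $z=u^k+C\mathbf 1_{B_k}$, the inner product is at most $Cs$. Hence $\Phi_k=O(k)$.

*Lower bound in (i).* There are finitely many basic solutions. By Lemma 6(i), equation $i$ can therefore pass at a late iteration $k$ only if

$$|h_i(p_{B_k})|\le\beta|h_i(p_{B_{k-1}})|.$$

Consequently, between two consecutive late failures, it passes at most $\ell-1$ times while belonging to $N_k$. Let $\pi_i^k\in\{0,\dots,\ell-1\}$ count such passes before iteration $k$ and after the most recent failure.

Put $w^k:=\ell u^k+\pi^k$. A failure increases $w_i$ by $\ell-\pi_i^k\ge1$, and a pass with $i\in N_k$ increases it by one. Thus $w^{k+1}-w^k\ge\mathbf 1_{N_k}$. By (6), $B_k$ is greedy for $w^k+\ell(C+1)\mathbf 1_{B_k}$. The preceding argument, with the second inequality of Lemma 1(ii), gives $\|(kr-w^k)_+\|^2=O(k)$. This proves (i).

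*Bounded error in (ii).* If $\ell=1$, then $u^{k+1}-u^k=\mathbf 1_{N_k}$. The vector $e^k:=u^k-kr$ satisfies

$$e^{k+1}=e^k+\mathbf 1_{N_k}-r, \tag{7}$$

so $e^k(E)$ is constant. By (i), we may also assume that $u_i^k>u_j^k+C$ whenever $r_i>r_j$. We claim that

$$e_i^k>e_j^k+C\ \text{ for all }i\in S,\ j\notin S\quad\Longrightarrow\quad e^{k+1}(S)\le e^k(S). \tag{8}$$

For a value $t$ of $r$, put $H:=\{i:r_i>t\}$ and $S_t:=\{i\in S:r_i=t\}$. Each of the sets $H$ and $H\cup S_t$ has $u^k$-values that exceed those of its complement by more than $C$. Both are thus upper level sets of $u^k+C\mathbf 1_{B_k}$. Lemma 1(i) gives

$$|N_k\cap S_t|=\operatorname{nul}(H\cup S_t)-\operatorname{nul}(H)\le r(S_t).$$

Summing over $t$ proves (8).

Put $G(j):=j(s+1-j)$ and fix a large index $k_1$. Choose $L\ge s+C/2$ such that

$$e^k(S)\le L\,G(|S|)\qquad\text{for all }S\subseteq E \tag{9}$$

holds at $k=k_1$. Suppose that (9) holds at some $k\ge k_1$ and fails at $k+1$ for a set $S$. Then $S\ne\emptyset,E$, and $e^k(S)>LG(|S|)-s$. For $i\in S$ and $j\notin S$,

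$$e_i^k-e_j^k=2e^k(S)-e^k(S\setminus\{i\})-e^k(S\cup\{j\})>2L-2s\ge C.$$

Now (8) contradicts the failure of (9). Hence (9) holds for all $k\ge k_1$. The coordinates of $e^k$ are thus bounded above and have constant sum, so they are bounded.

*Periodicity in (ii).* Since $r$ is rational, $e^k$ takes finitely many values. For a fixed value $e$ and fixed bases $B,B'$, the expression

$$\sum_j\rho_j^1\nu^{e_j+kr_j}\big(|h_j(p_B)|-|h_j(p_{B'})|\big)$$

is a finite sum of real exponentials in $k$. Its sign is therefore eventually constant. Distinct bases have distinct basic solutions, so Lemma 6(iii) shows that $B_k$ is eventually a fixed function of $e^k$. By (7), the same is true of $e^{k+1}$, and both sequences are eventually periodic. Summing (7) over a period gives the stated frequencies. □

In case (ii), every limit of the normalized weights $\rho^k/\|\rho^k\|_1$ is supported exactly on the set where $r$ is largest. These are the weights behind [3, Theorems 14 and 18]. Their support does not depend on the right-hand side, the scaling of the rows, or the objective function.

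## 5 Examples

This section presents two constructions. The first concerns the quality of the cluster points, and the second concerns their number.

### 5.1 A nearly consistent system

For $\alpha\in(0,1/2]$, consider eleven equations in the eight unknowns $x,z_1,\dots,z_7$:

$$\begin{gathered}x=0,\qquad x=\alpha^2,\qquad x-\alpha z_1=0,\qquad x-\alpha z_1=\alpha^2,\\ z_j-z_{j+1}=0\quad(j=1,\dots,6),\qquad z_7=1.\end{gathered} \tag{10}$$

All rows have norm between $1$ and $\sqrt2$. The point with $x=0$ and $z_1=\dots=z_7=1$ has total violation $2\alpha+2\alpha^2\le3\alpha$. By Remark 1, when $\tau_k\to\infty$, every cluster point of the single-penalty variant has total violation at most $3\alpha$.

**Theorem 9.** *Let $\alpha\in(0,1/2]$, $\beta\in(0,1)$ and $\nu>1$. For almost every $\rho^1$, there is $\gamma_0>1$ with the following property. Every run of Algorithm 1 on (10) with bounded $\nabla f(p^k)$ and with $\tau_k\ge\gamma_0\tau_{k-1}$ for large $k$ satisfies*

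$$\liminf_{k\to\infty}\ \max_i|h_i(p^k)|\ge1-\alpha.$$

*Proof.* Number the equations in the order displayed. The circuits are $\{1,2\}$, $\{3,4\}$, and the four sets $\{i,j,5,\dots,11\}$ with $i\in\{1,2\}$ and $j\in\{3,4\}$. The two pairs are inconsistent. In each of the other circuits, equations $i$ and $j$ give $z_1\in\{0,\pm\alpha\}$, whereas the last seven give $z_1=1$. Thus (B1) and (B2) hold.

The rate vector is

$$r=(1/2,\,1/2,\,1/2,\,1/2,\,1/7,\dots,1/7).$$

Indeed, this vector is the average of $\mathbf 1_N$ over the sets $N$ that contain one index from each of $\{1,2\}$, $\{3,4\}$ and $\{5,\dots,11\}$, and these sets are complements of bases. The complement $N$ of any basis has three elements and meets both pairs. Hence $\langle r,\mathbf 1_N\rangle\ge8/7=\|r\|^2$, which proves that $r$ has least norm in $P$.

For $i\notin B$, the residual $h_i(p_B)$ is determined by the circuit contained in $B\cup\{i\}$. Each $i\le4$ lies in three circuits, and $R_i\subseteq\{1,1\pm\alpha\}$ for $i\ge5$. Therefore $\ell\le3$.

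By Theorem 8(i), $u_i^k\ge k/6-O(\sqrt k)$ for $i\le4$, and $u_i^k\le k/7+O(\sqrt k)$ for $i\ge5$. By (6) and Lemma 1(i), the set $\{1,2,3,4\}$ is eventually tight for $\mathbf 1_{N_k}$. Thus $B_k$ contains one equation from each pair and six of the last seven.

At $p_{B_k}$ we then have $|z_1|\le\alpha$. The residuals of the last seven equations sum to $z_1-1$, so the omitted one is violated by at least $1-\alpha$. Lemma 6(i) completes the proof. □

In particular, the limiting violation of Algorithm 1 cannot be bounded by a multiple of the least violation, even for systems of fixed size whose rows have comparable norms.

### 5.2 Exponentially many cluster points

The last result uses the update parameters of [3] and places no condition on how fast $\tau_k$ tends to infinity.

**Theorem 10.** *Let $\beta=1/2$, $\nu=10$, $\tau_k\to\infty$ and $\epsilon_k\le1$. For every $n\ge1$, there are $2n+3$ affine constraints on $\mathbb R^{n+1}$, with gradients in $\{-1,0,1\}^{n+1}$, and initial data $p^0,\rho^1$ with the following property. For every $f$ with $\|\nabla f\|\le1$, every run has at least $2^{n+1}$ cluster points with pairwise different sets of violated constraints.*

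*Proof.* Choose $T'$ with $\chi(T')\ge0.99$, and put $\eta_k:=T'/\tau_k$. From Step 1 we use only that each component of $\sum_i\rho_i^ky_i^ka_i$ has absolute value at most $2$. Multiplying the points and the constant terms by a common factor acts on this condition like multiplying every $\tau_k$ by that factor, and it leaves the tests unchanged. We may therefore assume that $\eta_k\le1/(4n)$ for all $k$.

*The instance.* Write $p=(x_0,\dots,x_n)$. Put $t_1(p):=n$ and $t_j(p):=x_0+x_{j-1}-1$ for $j\ge2$. The constraints are

$$x_0=0,\qquad x_0=2,\qquad x_0=5,\qquad x_j\le0,\qquad t_j(p)-x_j\le0\qquad(j=1,\dots,n).$$

The two inequalities with index $j$ form *level* $j$. Let $W_j:=100^{n+1-j}$. The initial penalties are $(4W_0,2W_0,W_0)$ for the equations and $(3W_j,W_j)$ for level $j$. Take $p^0=(5,n,0,\dots,0)$.

At iteration $k$, call the inequality of a level with the larger penalty *heavy*, and the other *light*. Put $\omega_j^k=0$ if $x_j\le0$ is heavy, and $\omega_j^k=1$ otherwise. Let $c_k=0,2,5$ for $k\equiv1,2,0\pmod 3$, respectively. If $c_k=0$ and some $\omega_j^k$ is zero, let $J_k$ be the least such $j$. In all other cases, let $J_k=n$.

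We prove the following by induction on $k$:

- $|x_0^k-c_k|<\eta_k$, and exactly the two equations other than $x_0=c_k$ fail;
- the light inequalities of levels $1,\dots,J_k$ fail;
- all other inequalities hold strictly at $p^k$, and therefore pass.

*Sizes of the penalties.* Assume these statements for all earlier iterations. The penalties of the equations run through $W_0(4,2,1)$, $W_0(4,20,10)$ and $W_0(40,20,100)$, and then repeat with a factor $100$. Thus $x_0=c_k$ has the largest penalty $R\ge4^kW_0$, and the other two sum to at most $3R/4$.

Let $L_j$ and $H_j$ be the light and heavy penalties of level $j$, and put $H_{n+1}:=0$. The numbers $L_j,H_j$ are consecutive terms of the sequence $W_j(1,3,10,30,100,\dots)$, and each failure advances them by one place. Level $j+1$ advances only when level $j$ does. Hence

$$3\le H_j/L_j\le10/3,\qquad100\le L_j\le4^{k-1}W_j,\qquad L_{j+1}\le L_j/100\quad(j<n).$$

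Consequently,

$$2+2H_{j+1}\le L_j/10,\qquad2+2\sum_{j=1}^nH_j\le R/10. \tag{11}$$

*The equations.* By the $x_0$-component of (2) and by (11), the equation $x_0=c_k$ has $|y|\le3/4+1/10<0.99$. Thus $|x_0^k-c_k|<\eta_k\le1/4$.

Up to errors of at most $1/4$, the violations of the three equations follow the cycles $(0,2,5)$, $(2,0,3)$ and $(5,3,0)$. The point $p^0$ matches the last entry of each cycle. Each transition to $0$ passes. The only other decreases are from $3$ to $2$ and from $5$ to $3$. They fail, because $7/4>13/8$ and $11/4>21/8$. All increases fail as well. This proves the first statement.

*The inequalities.* Fix a level $j$. Let $h_H,h_L$ be the values of its heavy and light constraints at $p^k$, and let $y_H,y_L\in[0,2]$ be the corresponding coefficients. Then $h_H+h_L=t_j(p^k)$. By the $x_j$-component of (2) and by (11),

$$|H_jy_H-L_jy_L|\le L_j/10.$$

It follows that $y_H\le0.7<1$. If $h_L\ge0$, then $y_L\ge1$, and so $y_H\ge0.27>0.01$. Therefore

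$$h_H<0,\qquad\text{and}\qquad h_L\ge0\ \Longrightarrow\ h_H>-\eta_k. \tag{12}$$

Define $\bar t_1:=n$, $\bar x_j:=\omega_j^k\bar t_j$ and $\bar t_{j+1}:=c_k+\bar x_j-1$. For $j\le J_k$ we have $\bar t_j\ge1$. This is immediate when $c_k\ge2$, and when $c_k=0$ we have $\bar t_j=n-j+1$.

Suppose that $j\le J_k$ and $|t_j(p^k)-\bar t_j|\le2(j-1)\eta_k$, as is true for $j=1$. Then $t_j(p^k)>0$, so (12) gives $h_L>0$ and $|h_H|<\eta_k$. The latter inequality says that $|x_j^k-\omega_j^kt_j(p^k)|<\eta_k$. Hence

$$|x_j^k-\bar x_j|\le(2j-1)\eta_k, \tag{13}$$

which gives the required estimate for $t_{j+1}$. By induction, (13) holds and the light inequality is violated on every level $j\le J_k$.

These light inequalities were satisfied at $p^{k-1}$. For $k>1$, an inequality violated at $p^{k-1}$ would have failed and become heavy. For $k=1$, we have $J_1=1$, and $p^0$ satisfies $t_1-x_1\le0$. Thus they all fail at iteration $k$.

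If $J_k<n$, then $c_k=0$ and $\omega_{J_k}^k=0$, so (12) gives $x_{J_k}^k<0$. Whenever $j>J_k$ and $x_{j-1}^k<0$, we have $t_j(p^k)<\eta_k-1<-\eta_k$. By (12), both inequalities of level $j$ then hold strictly, and in particular $x_j^k<0$. This completes the induction.

*The cluster points.* Iteration $k$ flips the bits $\omega_1^k,\dots,\omega_{J_k}^k$. When $c_k=0$, this adds one to $\sum_j2^{j-1}\omega_j^k$ modulo $2^n$. Each of the next two iterations flips all the bits. Hence every pair $(c_k,\omega^k)\in\{2,5\}\times\{0,1\}^n$ occurs infinitely often.

Since $\eta_k\to0$, (13) shows that the corresponding point $(c_k,\bar x_1,\dots,\bar x_n)$ is a cluster point. The only equation that it satisfies is $x_0=c_k$, and it violates $x_j\le0$ exactly when $\omega_j^k=1$. The $2^{n+1}$ sets of violated constraints are therefore different. □

**Remark 2.** The initial penalties can all be set to one if constraint $i$ is multiplied by the value $\rho_i^1$ used above. The tests are invariant under this scaling. The proof uses only the sign of $\chi$ and the bound $|\chi|\ge0.99$ when the unscaled residual is at least $\eta_k$ in absolute value. Both are preserved, since the scaling factors exceed one.

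## 6 Conclusion

The weighted stationarity results of [3] for infeasible points cannot be strengthened to the guarantees of the single-penalty variant, even for affine constraints. When $\beta^k\tau_k\to\infty$, convergence on an inconsistent system fails for almost every initial penalty vector. Under sufficiently fast smoothing, the limiting violation can exceed the least violation by an arbitrary factor. With suitable initial data, the number of cluster points can be exponential in the number of constraints.

For linear equations satisfying (B1)–(B4), with fast smoothing and small $\beta$, the principal partition gives the exact growth rates and violation frequencies. For larger $\beta$, Theorem 8 determines the growth exponents only within a factor $\ell$. We have not obtained a corresponding description for general systems of inequalities.
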